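\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{result}{Main Results}
\def\mbr{{\mathbb R}}
\def\mcb{{\mathscr B}}
\def\mce{{\mathscr E}}
\def\mcf{{\mathscr F}}
\def\mcg{{\mathscr G}}
\def\mch{{\mathscr H}}
\def\mck{{\mathscr K}}
\def\mcn{{\mathscr N}}
\def\mcs{{\mathscr S}}
\def\mcv{{\mathscr V}}
\def\mcx{{\mathscr X}}
\def\p{\partial}
\def\lap{\Delta}
\def\eps{\epsilon}
\def\La{\Lambda}
\def\re{\operatorname{Re}}
\def\supp{\operatorname{supp}}
\def\usc{u^{\rm sc}}

\begin{document}
\title[Nonlinear media are universal neural networks]{Time-independent nonlinear media are universal convolutional neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

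\begin{abstract}
We determine the closure of the set of Dirichlet-to-Neumann maps of the wave equations $(\p_t^2+c^2(x)\lap)u+F(x,u)=0$ on a bounded domain in $\mbr^3$, where $c$ is fixed and $F$ is smooth and independent of time. For uniform convergence on compact sets in the natural Sobolev norms, the closure consists of all continuous maps that commute with time delays and respect the finite speed of propagation. The proof builds a convolutional neural network inside the medium. As a consequence, the data of one medium can be fitted arbitrarily well with another wave speed exactly when that speed increases none of the observable travel times between boundary points.
\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}
In this paper we ask which input--output maps can be produced by a nonlinear medium that does not change in time. The model is the acoustic wave equation on a bounded domain $\Omega\subset\mbr^3$,
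\begin{equation}\label{eqnon}
\begin{gathered}
(\p_t^2+c^2(x)\lap)u+F(x,u)=0,\qquad t<T,\ x\in\Omega,\\
u=f\ \text{ for } x\in\p\Omega,\qquad u=0\ \text{ for } t<0.
\end{gathered}
\end{equation}
Here $c>0$ is the wave speed, $\lap=-\sum\p_{x^i}^2$, and $F$ is smooth with $F(x,0)=0$. We write $P=\p_t^2+c^2\lap$. The response of the medium is the Dirichlet-to-Neumann map $\La_{c,F}f=\p_\nu u$.

Uhlmann and Wang \cite{UW} observed that the iteration which solves a semilinear wave equation is a deep network, with $P^{-1}$ as its linear layer and $F$ as its activation. They proposed to find $c$ and $F$ by fitting such a network to data. They estimated the error for parameters taken from the true medium, and left the optimization problem open. This raises two questions. What can these networks represent? What does a good fit say about the medium? Both are questions about the closure of the range of $F\mapsto\La_{c,F}$, and we determine this closure.

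Uniqueness is much better understood than the range. Linear time-independent equations are covered by the boundary control method, see \cite{KKL}. For nonlinear equations we mention Kurylev-Lassas-Uhlmann \cite{KLU}, Lassas-Uhlmann-Wang \cite{LUW}, Feizmohammadi-Lassas-Oksanen \cite{FLO} and Chen-Lu-Zhang \cite{CLZ}. The descriptions of ranges that we know concern linear problems. Belishev-Vakulenko \cite{BV} characterized the data of a wave equation with a potential. Guevara Vasquez-Milton-Onofrei \cite{GMO} characterized the responses of networks of springs and masses. Closest in spirit is the work of Camar-Eddine and Seppecher \cite{CS1,CS2}, who found the closures of the sets of diffusion and elasticity functionals by successive homogenizations.

In physics, wave media have been trained as neural networks by Hughes-Williamson-Minkov-Fan \cite{HWMF} and Wright et al.\ \cite{Wr}. Savinson-Norris-Mishra-Lanthaler \cite{SNML} proved universality for optical systems in which a finite-dimensional input is encoded in tunable parameters. Tao \cite{Tao} embedded a large class of flows in nonlinear wave systems with many components. We know of no universality theorem for the response of a scalar time-independent wave equation. Informally, we prove the following.

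\begin{result}
Fix $c$, $T$ and an integer $s\ge1$. A continuous map from Dirichlet data in $H^s$ to Neumann data in $H^{s-1}$ can be approximated, uniformly on compact sets, by maps $\La_{c,F}$ if and only if it commutes with time delays and transmits no signal faster than $c$ (Theorem \ref{thmmain}).

The data of a medium $(c',F')$ can be fitted arbitrarily well with the wave speed $c$ if and only if the travel times between boundary points satisfy $\min(d,T)\le\min(d',T)$ (Corollary \ref{corspeed}).
\end{result}

The first statement fails for linear media, even when the target map is linear, because they obey reciprocity. For the same reason, approximating the equation by a network of oscillators does not suffice. Every coupling in such a network acts equally in both directions, while a feedforward network needs amplifiers that act in one direction. The central construction is such an amplifier. It consists of metastable elements, each of which releases its stored energy at most once. Finitely many elements suffice because a compact family of signals can cross a given interval only a bounded number of times. The amplifiers are joined by thin waveguides and exchange signals with the surrounding wave at finitely many points. The construction gives no useful bound on the size of $F$.

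The paper is organized as follows. Section \ref{sec-inv} formulates the two inverse problems, and Section \ref{sec-ite} collects estimates for the iteration and for point sources. In Section \ref{sec-cir} we show that networks of masses and strings are limits of media. We build the activation function in Section \ref{sec-act} and the convolutional network in Section \ref{sec-conv}. Section \ref{sec-app} contains the approximation theorem and its consequences for reconstruction.

\section{The inverse problem}\label{sec-inv}
Throughout, $\Omega\subset\mbr^3$ is bounded, open and connected with smooth boundary, $c\in C^\infty(\overline\Omega)$ is positive, $T>0$, and $s\ge1$ is an integer. The inner product of $L^2(\Omega)$ is taken with respect to $c^{-2}dx$.

For an open set $O\subset\mbr^3$, or for $O=\p\Omega$, let $\mch^k(O)$ be the space of real functions in $H^k((-\infty,T)\times O)$ that vanish for $t<0$. For functions of $t$ alone we write $\mch^k$. The delays $S_\tau f=f(\cdot-\tau)$, $\tau\ge0$, form a strongly continuous contraction semigroup on these spaces, and $S_T=0$. In particular, the orbit of a compact set under the delays is compact and contains $0$.

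For a connected open set $D\subset\Omega$, let $d_D$ be the distance defined by paths in $D$ and the metric $c^{-2}dx^2$. We extend $d=d_\Omega$ to $\overline\Omega$ and put
\[
I^-(t,x)=\{(t',x')\in\mbr\times\overline\Omega:\ t'<t-d(x,x')\}.
\]
We call $F(x,u)$ \emph{admissible} if it is smooth, $F(x,0)=0$, and $\p_uF$ is bounded together with all its derivatives. It is \emph{supported in $D$} if it vanishes for $x$ outside a compact subset of $D$.

\subsection{The Dirichlet-to-Neumann problem}
Let $\mcb$ be an open ball about $0$ in $\mch^s(\p\Omega)$, or the whole space. A map $\mcg:\mcb\to\mch^{s-1}(\p\Omega)$ is \emph{time-invariant} if $\mcg S_\tau=S_\tau\mcg$ for all $\tau\ge0$. It is \emph{causal} if, for every $z\in(0,T]\times\p\Omega$,
\[
f=f'\text{ on }I^-(z)\cap(\mbr\times\p\Omega)\quad\Longrightarrow\quad \mcg f=\mcg f'\text{ on }I^-(z)\cap(\mbr\times\p\Omega).
\]
Taking unions, we get the same implication for interior points $z$.

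For admissible $F$, the map $\La_{c,F}$ is well defined and continuous by Proposition \ref{propite} below. It is time-invariant. It is causal by finite speed of propagation, since the difference of two solutions solves a linear wave equation with a bounded potential.

\subsection{The source problem}
Here the equation is $Pu+F(x,u)=f$ on $(-\infty,T)\times\mbr^3$, with $u=0$ for $t<0$ and $c$ bounded. The source is supported in a bounded open set $V\subset(0,T)\times\mbr^3$, and one records $L_{c,F}f=u|_V$. By finite speed of propagation, we may replace $\mbr^3$ by a large ball $\Omega$ with the Dirichlet condition.

\section{The iteration scheme and point sources}\label{sec-ite}
By Lasiecka-Lions-Triggiani \cite{LLT}, see also \cite{KKL}, the problem $Pu=h\in\mch^{s-1}(\Omega)$, $u|_{\p\Omega}=f\in\mch^s(\p\Omega)$ has a unique solution $u\in\mch^s(\Omega)$, and
\begin{equation}\label{eqllt}
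\|u\|_{\mch^s(\Omega)}+\|\p_\nu u\|_{\mch^{s-1}(\p\Omega)}\le C\big(\|h\|_{\mch^{s-1}(\Omega)}+\|f\|_{\mch^s(\p\Omega)}\big).
\end{equation}
We write $u=Qh$ when $f=0$, and $u=v_f$ when $h=0$.

A hat denotes the Laplace transform in time, with variable $\zeta$, and $\sigma=\re\zeta$. A holomorphic, polynomially bounded function $m(\zeta)$ on $\sigma\ge1$ defines an operator $m(\p_t)$. Its output up to any time depends only on its input up to that time, so data may be extended past $T$ whenever convenient. If $L\ge0$ is self-adjoint, the identity $\re\bar\zeta(\lambda+\zeta^2)=\sigma(\lambda+|\zeta|^2)$ gives
\begin{equation}\label{eqres}
\|(L+\zeta^2)^{-1}\|\le(\sigma|\zeta|)^{-1},\qquad \|L^{1/2}(L+\zeta^2)^{-1}\|\le\sigma^{-1},\qquad\sigma>0.
\end{equation}
This applies to $P(\zeta)=c^2\lap+\zeta^2$ with the Dirichlet condition.

\begin{prop}\label{propite}
Let $F$ be admissible. For $v\in\mch^s(\Omega)$, the iterates $u^{(0)}=v$, $u^{(n+1)}=v-QF(x,u^{(n)})$ converge in $\mch^s(\Omega)$, uniformly for bounded $v$, to the unique solution of
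\begin{equation}\label{eqfix}
u=v-QF(x,u).
\end{equation}
The solution depends continuously on $v$.
\end{prop}
\begin{proof}
By \eqref{eqres}, the iteration is a contraction for the norm $\|e^{-\sigma t}u\|_{L^2}$ when $\sigma$ is large. The map $u\mapsto F(x,u)$ preserves bounded sets of $\mch^k(\Omega)$ for each integer $k\ge0$. This is clear for $k\le1$. It follows from $H^2\subset W^{1,4}$ for $k=2$, and from $H^k\subset L^\infty$ and the Moser estimates \cite[Chapter 13]{Tay} for $k\ge3$. By induction on $k$, both $u^{(n)}$ and $F(x,u^{(n)})$ are bounded in $\mch^s(\Omega)$. Hence $F(x,u^{(n)})$ converges in $\mch^{s-1}(\Omega)$ by interpolation, and $u^{(n)}$ converges in $\mch^s(\Omega)$. The same argument gives continuity.
\end{proof}

For distinct points $x_i\in\Omega$, let $G_i(\zeta)\in L^2(\Omega)$ solve $(\lap+\zeta^2c^{-2})G_i=\delta_{x_i}$ with the Dirichlet condition. Thus $G_i(\p_t)y$ is the wave emitted by a point source of strength $y(t)$, and
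\[
(P(\zeta)^{-1}h)(x_i)=\int_\Omega G_i(\zeta)\,h\,c^{-2}dx.
\]
Since $G_i(\zeta)-G_i(0)\in H^2(\Omega)$, we can define
\[
G_{ij}(\zeta)=G_j(\zeta)(x_i)\quad(i\ne j),\qquad G_{ii}(\zeta)=(G_i(\zeta)-G_i(0))(x_i).
\]

\begin{lemma}\label{lempoint}
For $\sigma\ge1$ and $E\Subset\Omega\setminus\{x_i\}$,
\[
\|G_i(\zeta)\|_{L^2(\Omega)}\le C|\zeta|^{1/2}/\sigma,\qquad \|G_i(\zeta)\|_{H^k(E)}\le C_k|\zeta|^{k+1/2},\qquad |G_{ij}(\zeta)|\le C|\zeta|^2.
\]
\end{lemma}
\begin{proof}
If $u=P(\zeta)^{-1}h$ and $\|h\|_{L^2}=1$, then $\|u\|_{H^1}\le C/\sigma$ and $\|u\|_{H^2}\le C|\zeta|/\sigma$. Agmon's inequality $\|u\|_\infty^2\le C\|u\|_{H^1}\|u\|_{H^2}$ and duality give the first bound. Interior elliptic regularity gives the second. For the third, apply the resolvent identity
\[
G_{ij}(\zeta)-G_{ij}(\lambda)=(\lambda^2-\zeta^2)\int_\Omega G_i(\zeta)G_j(\lambda)c^{-2}dx
\]
to the pairs $(\zeta,|\zeta|)$ and $(|\zeta|,0)$.
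\end{proof}

We now fix a connected open set $D\subset\Omega$, in which the medium will be built. An \emph{incident wave} is a function $v\in\mch^s(\Omega)$ with $Pv=0$ for $x\in D$. Scattered waves are measured by the seminorm
\[
\|w\|_*=\inf\{\|h\|_{\mch^{s-1}(\Omega)}:\ w=Qh\text{ for $x$ outside some compact subset of }D\}.
\]
By \eqref{eqllt}, it controls $\p_\nu w$ in $\mch^{s-1}(\p\Omega)$ and $w$ in $\mch^s(\Omega\setminus\overline D)$.

Given $D_0\Subset D$, choose $\kappa\in C_c^\infty(D)$ equal to $1$ near $\overline{D_0}$, and an open set $E$ with $\supp\nabla\kappa\subset E\Subset D\setminus\overline{D_0}$. If $w$ has zero Dirichlet data and $Pw=0$ outside $\overline{D_0}$, then $(1-\kappa)w=-Q[P,\kappa]w$. Hence
\begin{equation}\label{eqstar}
\|w\|_*\le C\|w\|_{\mch^s(E)}.
\end{equation}
Similarly, an incident wave satisfies $\kappa v=Qh$ with $h=[P,\kappa]v\in\mch^{s-1}(\Omega)$.

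Put $|y|_a^2=\int_{\sigma=1}|\zeta|^{2a}|\hat y|^2|d\zeta|$. For $x_i\in D_0$, after a bounded extension of $h$ past $T$, Lemma \ref{lempoint} gives
\begin{equation}\label{eqport}
|v(\cdot,x_i)|_{s-3/2}\le C\|v\|_{\mch^s(\Omega)},\qquad \|G_i(\p_t)y\|_*\le C|y|_{s+1/2}.
\end{equation}

\section{Networks of masses and strings}\label{sec-cir}
A \emph{circuit} in $D$ consists of the following finite data.
\begin{enumerate}
\item \emph{Vertices} $i$, each with a location $x_i\in D$, a mass $m_i>0$, a friction coefficient $\gamma_i\ge0$, and an admissible function $F_i$ of one variable. Several vertices may share a location.
\item \emph{Springs}, with weights $k_{ij}=k_{ji}\ge0$, between distinct vertices at the same location.
\item \emph{Strings} $e$ between distinct vertices $i,j$, with impedance $Z_e>0$ and length $L_e>d_D(x_i,x_j)$.
\item A set of vertices called \emph{ports}, whose locations are distinct.
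\end{enumerate}
For an incident wave $v$, the displacements $y_i(t)$ vanish for $t<0$ and satisfy
\begin{equation}\label{eqcir}
m_i\ddot y_i+\gamma_i\dot y_i+F_i(y_i)=\sum_jk_{ij}y_j+\sum_{e\ni i}\tau_{e,i}+U_i.
\end{equation}
The force $\tau_{e,i}$ of a string from $i$ to $j$, and the force $U_i$ on a port, are given by
\[
\hat\tau_{e,i}=Z_e\zeta\,\frac{\hat y_j-\hat y_i\cosh\zeta L_e}{\sinh\zeta L_e},\qquad U_i=v(\cdot,x_i)+\sum_{\text{ports }j}G_{ij}(\p_t)y_j.
\]
At the other vertices $U_i=0$. The scattered wave of the circuit is $\usc=\sum_{\text{ports }j}G_j(\p_t)y_j$.

\begin{prop}\label{propcir}
The system \eqref{eqcir} has a unique solution $y\in\mch^s$. Given a circuit, a compact set $\mcv$ of incident waves and $\delta>0$, there is an admissible $F$ supported in $D$ such that the solution of \eqref{eqfix} satisfies $\|u-v-\usc\|_*<\delta$ for all $v\in\mcv$.
\end{prop}

The proof combines two known ideas: the convergence of thin tubes to graphs \cite{KZ,EP}, and the description of point interactions by weighted Dirichlet forms \cite{AGHH}. See \cite{NP} for wave equations with nonlinear point interactions.

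\begin{proof}
\emph{Step 1. A variational form of the circuit.}
For $t<T$, the friction term is the force exerted by a string of impedance $\gamma_i$ and length greater than $T$ leading to an extra vertex. So we may assume $\gamma_i=0$. Choose a connected open set $D_0\Subset D$ that contains all locations and satisfies $L_e>d_{D_0}(x_i,x_j)$ for every string. Take $\kappa$ and $E$ as in Section \ref{sec-ite}. Put
\[
\varrho_0=1+\sum_{\text{ports }j}G_j(0).
\]
This function is at least $1$, is harmonic away from the ports, and is comparable to $|x-x_i|^{-1}$ near a port $x_i$.

At each port fix an open circular cone $C_i$ with apex $x_i$. Let $\bar w_i(\rho)$ be the mean of $w$ over $C_i\cap\{|x-x_i|=\rho\}$. For small $\rho<\rho'$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eqcone}
|\bar w_i(\rho')-\bar w_i(\rho)|^2\le C\rho'\int_{C_i\cap\{\rho<|x-x_i|<\rho'\}}\varrho_0^2|\nabla w|^2dx.
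\end{equation}
For $\zeta>0$ consider the quadratic form
\[
\mce=\int_\Omega\varrho_0^2\big(|\nabla w|^2+\zeta^2c^{-2}w^2\big)dx+\zeta^2\sum_im_iy_i^2+\sum_{i<j}k_{ij}(y_i-y_j)^2+\sum_eZ_e\int_0^{L_e}\big((w_e')^2+\zeta^2w_e^2\big).
\]
Its domain consists of the triples $(w,y,(w_e))$ of finite energy such that $w\in H_0^1(\Omega)$, the end values of $w_e$ are the corresponding $y_i$, and $\bar w_i(0+)=y_i$ at each port. By \eqref{eqcone}, the last condition makes sense and the form is closed.

For $h\in L^2(E)$ and a vector $b=(b_i)$, let $(w,y,(w_e))$ minimize $\mce-2(h,\varrho_0w)-2b\cdot y$. Put $u=\varrho_0w$ and $R(\zeta)(h,b)=(u|_E,y)$. Then
\begin{equation}\label{eqR}
R(\zeta)=J^*(L+\zeta^2)^{-1}J
\end{equation}
with $L\ge0$ self-adjoint and $J$ bounded. This extends $R$ to $\sigma>0$.

We identify the minimizer. The distribution $P(\zeta)u-h$ belongs to $H^{-2}$ and is supported at the ports, so it is a combination of Dirac masses. Therefore $u=P(\zeta)^{-1}h+\sum\alpha_jG_j(\zeta)$. Near a port $x_i$, the function $u_i=u-\alpha_i\varrho_0$ is in $H^2$, hence bounded. It follows that $w$ is bounded, that $\alpha_i=y_i$, and that
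\begin{equation}\label{eqlip}
|w-y_i|\le C|x-x_i|\quad\text{near }x_i.
\end{equation}
The divergence of $\varrho_0^2\nabla w=\varrho_0\nabla u_i-u_i\nabla\varrho_0$ has an atom at $x_i$ of size
\[
u_i(x_i)=(P(\zeta)^{-1}h)(x_i)+\sum_jG_{ij}(\zeta)y_j-a_iy_i,\qquad a_i=1+\sum_{j\ne i}G_{ij}(0).
\]
Varying $y_i$, together with $w$ near $x_i$ and the adjacent $w_e$, gives
\begin{equation}\label{eqred}
m_i\zeta^2y_i+\sum_jk_{ij}(y_i-y_j)=\sum_{e\ni i}\hat\tau_{e,i}+u_i(x_i)+b_i.
\end{equation}
If $i$ is not a port, the term $u_i(x_i)$ is absent and we set $a_i=0$. The system \eqref{eqred} for $y$ is solvable for every $b$, so its matrix is invertible. By analytic continuation, this holds for all $\sigma>0$.

Put $\tilde F_i(y)=F_i(y)-(a_i+\sum_jk_{ij})y$. With $h=[P,\kappa]v$, we conclude that \eqref{eqcir} is equivalent to
\begin{equation}\label{eqcirfix}
\big((Qh+\usc)|_E,\ y\big)=R(\p_t)\big(h,-\tilde F(y)\big).
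\end{equation}
By \eqref{eqres} and the proof of Proposition \ref{propite}, there is a unique solution, and $y$ and $\tilde F(y)$ are bounded in $\mch^s$ for $v\in\mcv$.

\emph{Step 2. Embedding the graph.}
Move the vertices other than the ports slightly, so that all locations are distinct. Replace a spring of weight $k$ by a short string of length $\ell$ and impedance $k\ell$. As $\ell\to0$, its force tends to $k(y_j-y_i)$.

In three dimensions we can represent all strings by smooth simple arcs in $D_0$ that meet only at their ends. We take the arcs straight near their ends, with distinct directions there, and with travel-time lengths as close to $L_e$ as we wish. The matrix of \eqref{eqred} converges under these approximations, and hence so does $R(\zeta)$ for each $\zeta>0$. In Step 3 we may therefore assume that the circuit is an embedded graph $\Gamma$ without springs. By \eqref{eqred}, $R$ does not depend on the cones $C_i$, and we choose them to avoid the directions of the arcs.

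\emph{Step 3. Thickening the graph.}
Let $N_r$ be the union of the balls $B_i=B(x_i,r)$ and the tubes of radius $\theta r$ about the arcs. Fix $\theta>0$ so small that, outside the balls, the tubes of radius $2\theta r$ are disjoint from each other and, near each port, from $C_i$. Define
\[
\varrho_r^2=\begin{cases}
m_i\big/\int_{B_i}c^{-2}dx&\text{on }B_i,\\
Z_e\,c(x)/(\pi\theta^2r^2)&\text{on the tube of $e$ in $N_r$, outside the balls},\\
\varrho_0^2&\text{on }\Omega\setminus N_{2r}\text{ and on the bridges }C_i\cap\{r<|x-x_i|<2r\},\\
r&\text{on the rest of }N_{2r}.
\end{cases}
\]
Let $\mu_i$ be the probability measure $m_i^{-1}\varrho_r^2c^{-2}dx$ on $B_i$. Choose $\beta_i\in C_c^\infty(B(x_i,r/2))$ with $0\le\beta_i\le C$ and $\int\beta_i\,d\mu_i=1$, and put $y_i(w)=\int\beta_iw\,d\mu_i$. Let $w_r\in H_0^1(\Omega)$ minimize
\begin{equation}\label{eqEr}
\int_\Omega\varrho_r^2\big(|\nabla w|^2+\zeta^2c^{-2}w^2\big)dx-2(h,\varrho_0w)-2b\cdot y(w).
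\end{equation}
We claim that, as $r\to0$, the minimum converges to the minimum in Step 1.

For the lower bound, note that the energies of $w_r$ are bounded. Along a subsequence, $y(w_r)\to y$, and $w_r\to w$ weakly in $H^1$ away from $\Gamma$. The bulk term of $\mce$ is at most the lower limit of the energies in $\Omega\setminus N_{2r}$. Since $\Gamma$ has zero two-dimensional measure, $w\in H_0^1(\Omega)$.

In a tube, take the means of $w_r$ over the cross-sections at distance at least $2r$ from the ends, as functions of travel time. Tubular coordinates distort the metric by $1+O(r)$. By Jensen's inequality, these means are bounded in $H^1$, and the string term of a weak limit $w_e$ is at most the lower limit of the energies in the tube.

It remains to check the conditions at the vertices. The set $N_r\cap B(x_i,3r)$ is a dilate of a fixed connected Lipschitz domain, and $\varrho_r^2\ge r^{-2}/C$ on it. Consider the mean of $w_r$ over a cross-section at distance $2r$, or over $C_i\cap\p B_i$. By the scaled trace and Poincar\'e inequalities, its squared difference from $y_i(w_r)$ is at most
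\[
Cr^{-1}\int_{N_r\cap B(x_i,3r)}|\nabla w_r|^2dx\le Cr.
\]
Hence $w_e$ has the end values $y_i$. By \eqref{eqcone}, also $\bar w_i(0+)=y_i$. So the limit lies in the domain of $\mce$, which proves the lower bound.

For the upper bound, let $(w,y,(w_e))$ be the minimizer of Step 1. Define $w^\Gamma$ on $N_{2r}$ to be $y_i$ on $B(x_i,2r)$ and on the tubes up to axial distance $3r$ from $x_i$. On the rest of each tube, let it be $w_e$, affinely reparametrized and constant on cross-sections. Choose $0\le\chi_r\le1$ equal to $1$ on $N_r$ and $0$ outside $N_{2r}$, with $|\nabla\chi_r|\le C/r$. Test \eqref{eqEr} with $\chi_rw^\Gamma+(1-\chi_r)w$. The energy in $N_r\cup(\Omega\setminus N_{2r})$ tends to $\mce$. By \eqref{eqlip}, the energy in a bridge is at most $C\int_{B(x_i,2r)}\varrho_0^2(1+|\nabla w|^2)=o(1)$. The remaining set has volume $O(r^2)$ and weight $r$, so it contributes $O(r)$. This proves the claim.

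For fixed $r$, the weight $\varrho_r$ is the almost everywhere limit of smooth weights $\varrho$ with uniform positive upper and lower bounds. We can take them equal to $\varrho_r$ on each $B_i$ and outside a compact subset of $D_0$. The minimum of \eqref{eqEr} is continuous under this limit. For such a weight put
\[
p=-c^2\varrho^{-1}\lap\varrho\in C_c^\infty(D_0),\qquad L_\varrho=c^2\lap+p,\qquad J_\varrho(h,b)=h+\sum_im_i^{-1}b_i\varrho\beta_i.
\]
Then $(L_\varrho(\varrho w),\varrho w)=\int\varrho^2|\nabla w|^2dx\ge0$ and $J_\varrho^*(\varrho w)=(\varrho w|_E,y(w))$. So the minimum is minus the quadratic form of $J_\varrho^*(L_\varrho+\zeta^2)^{-1}J_\varrho$ at $(h,b)$. The norm of $J_\varrho$ is bounded in terms of the masses only.

\emph{Step 4. The nonlinear terms.}
Steps 2 and 3, polarization and a diagonal argument give smooth weights $\varrho_n$, with radii $r_n\to0$, whose operators $R_n(\zeta)$ converge weakly to $R(\zeta)$ for all rational $\zeta>0$. By \eqref{eqres} and Vitali's theorem, they converge weakly for all $\sigma>0$.

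For each $k\ge1$, the operators $R_n(\p_t)$ are uniformly bounded from data $(h,b)$ in $\mch^{k-1}$, with $h$ compactly supported in $E$, to $\mch^k(E)\times\mch^k$. Indeed, \eqref{eqres} controls the time derivatives and one space derivative. The other derivatives follow from elliptic regularity for $c^2\lap u=h-\p_t^2u$ outside $D_0$. For smooth data, weak convergence therefore improves to convergence in every $\mch^k$. By density, $R_n(\p_t)\to R(\p_t)$ in $\mch^s$, uniformly on compact sets of data in $\mch^{s-1}$.

Define the admissible function
\[
F^{(n)}(x,u)=p_n(x)u+\sum_im_i^{-1}\varrho_n\beta_i\,\tilde F_i(u/\varrho_n).
\]
Let $u_n=\varrho_nw_n$ solve $Pu_n+F^{(n)}(x,u_n)=h$ with zero Dirichlet data, and put $y^n=y(w_n)$. All bounds below are uniform in $n$, $v\in\mcv$ and $t\le T$. The sum in $F^{(n)}$ is uniformly Lipschitz in $u$. So the energy $\|\p_tu_n\|^2+\|u_n\|^2+\int\varrho_n^2|\nabla w_n|^2$ is bounded, by Gronwall's inequality. By Poincar\'e's inequality,
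\begin{equation}\label{eqpoi}
\|w_n-y_i^n\|_{L^2(\mu_i)}\le Cr_n.
\end{equation}

Let $1\le k\le s$. Suppose that for $j<k$ the energy of $\p_t^ju_n$ and the norms $\|\beta_i\p_t^j\tilde F_i(w_n)\|_{L^2(\mu_i)}$ are bounded, as is the case for $k=1$. Then $\p_t^kw_n$ is bounded in $L^2(\mu_i)$, and the lower time derivatives are bounded in $L^6(\mu_i)$. On $B_i$ we have $Pw_n=-m_i^{-1}\beta_i\tilde F_i(w_n)$. The scaled interior elliptic estimate thus bounds $\p_t^jw_n$ in $L^\infty(\supp\beta_i)$ for $j\le k-2$. By the chain rule, $\beta_i\p_t^k\tilde F_i(w_n)$ is bounded in $L^2(\mu_i)$. If $k<s$, this bounds the energy of $\p_t^ku_n$.

By induction, both $\beta_i\tilde F_i(w_n)$ and $\beta_i\tilde F_i(y_i^n)$ are bounded in $H^s_tL^2(\mu_i)$. By \eqref{eqpoi} and interpolation, their difference tends to $0$ in $H_t^{s-1}L^2(\mu_i)$. Hence
\[
(u_n|_E,y^n)=R_n(\p_t)\big(h,-\tilde F(y^n)\big)+o(1)\quad\text{in }\mch^s(E)\times\mch^s.
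\]
Subtract \eqref{eqcirfix}. The data $(h,\tilde F(y))$ range over a relatively compact set in $\mch^{s-1}$, so $(R_n-R)(\p_t)(h,-\tilde F(y))\to0$. In $L^2$ with the weight $e^{-\sigma t}$, $\sigma$ large, the term containing $\tilde F(y^n)-\tilde F(y)$ can be absorbed. This gives $y^n\to y$ in $L^2$. Then $\tilde F(y^n)\to\tilde F(y)$ in $\mch^{s-1}$ by interpolation, and so $u_n\to Qh+\usc$ in $\mch^s(E)$.

The solution of \eqref{eqfix} for $F^{(n)}$ is $u=u_n+(1-\kappa)v$. Thus $u-v-\usc=u_n-Qh-\usc$, and \eqref{eqstar} finishes the proof.
\end{proof}

\section{The activation function}\label{sec-act}
We now build a one-way amplifier. It reads a signal $\ell(t)$ through arbitrarily weak springs, and it delivers $\vartheta(\ell(t))$ against an arbitrarily large load. The use of bistable elements to carry a signal in one direction is familiar from mechanical metamaterials \cite{Ra}. The use of sums of relays comes from the theory of hysteresis \cite{Vi}.

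\begin{lemma}\label{lemamp}
Let $\vartheta\in C(\mbr)$ with $\vartheta(0)=0$, and let $A,\delta>0$. There are an integer $N$ and weights $\lambda_1,\dots,\lambda_{2N}\ge0$ with the following property. For all $\eps,B>0$ there is a circuit at a single location, without strings or ports, with $N$ input vertices $y_n$ and $2N$ output vertices $z_n$, which behaves as follows.

Let $T'\le T$. Suppose that on $[0,T']$ each input vertex is subject to the external force $\eps\ell(t)$, where $\ell(0)=0$ and $\|\dot\ell\|_{L^2(0,T')}\le A$. Suppose that each output vertex is subject to a continuous external force bounded by $B$. Then $|y_n|\le2$ on $[0,T']$, and
\[
\Big\|\sum_n\lambda_nz_n-\vartheta(\ell)\Big\|_{L^2(0,T')}\le\delta.
\]
\end{lemma}

\begin{proof}
We may use vertices with mass $0$ and friction $1$. Indeed, the solution operator of $m\p_t^2+\p_t$ is convolution with $1-e^{-t/m}$, which tends to $1$ in $L^1(0,T)$ as $m\to0$. By Gronwall's inequality, giving these vertices a small mass at the end changes all displacements by an arbitrarily small amount, uniformly for bounded external forces. We will use the bounds
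\begin{equation}\label{eqhol}
|\ell(t)-\ell(t')|\le A|t-t'|^{1/2},\qquad|\ell|\le A\sqrt T.
\end{equation}

\emph{Step 1. A latch.}
Fix a threshold $b>0$, a bound $B''$ and a small $\iota>0$. Choose an admissible function $F$ of one variable with
\[
F(-\iota)<-B'',\qquad \max_{[-\iota,\iota]}F=F(\iota/2)=b,\qquad F\le-B''-\iota^{-1}\text{ on }[\iota,1-\iota],\qquad F(1)>B''.
\]
Let $\dot y+F(y)=\phi(t)$ and $y(0)=0$, where $\phi$ is continuous and $|\phi|\le B''$. We say that the latch \emph{fires} at the first time $\tau$ at which $y=\iota$, and put $\tau=\infty$ if there is none. The equation gives three properties.
\begin{enumerate}
\item[(L1)] Always $-\iota<y<1$. Moreover $|y|\le\iota$ before $\tau$, and $y\ge1-\iota$ after $\tau+\iota$.
\item[(L2)] If the latch fires, then $\phi\ge b$ at some earlier time, namely when $y$ first equals $\iota/2$.
\item[(L3)] If $\phi\ge b+\sqrt\iota$ on an interval of length $2\sqrt\iota$, the latch has fired by the end of that interval.
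\end{enumerate}
We call this a latch of sign $+$. A latch of sign $-$ uses $-F(-y)$, and has the same properties for $-y$ and $-\phi$. Note that (L2) does not bound the time between the crossing of the threshold and the firing. We will not need such a bound.

\emph{Step 2. A relay.}
Fix a level $\theta>0$ and a width $a>0$. Take an integer $N_0>1+TA^2/a^2$, and put $W=A\sqrt T+\theta+1$ and $\varsigma_n=(-1)^{n-1}$. The relay consists of cells $n=1,\dots,N_0$. Cell $n$ has an input latch $y_n$ of sign $\varsigma_n$, two linear oscillators $p_n,q_n$, and output latches $z_n^\pm$ of signs $\pm$. Their equations are
\begin{align*}
\dot y_n+F_n(y_n)&=\eps\ell+\eps Wz_{n-1}^{\varsigma_n}+kp_n,\\
\ddot p_n+\tfrac{13}2\omega^2p_n&=\tfrac52\omega^2q_n+ky_n,\\
\ddot q_n+\tfrac{13}2\omega^2q_n&=\tfrac52\omega^2p_n+z_n^++z_n^-,\\
\dot z_n^\pm+F^\pm(z_n^\pm)&=q_n+\phi_n^\pm.
\end{align*}
Here $z_0^+=0$. The term $\phi_n^\pm$ is the external force, plus $\eps Wy_{n+1}$ for the latch joined to the next cell. Thus all couplings are symmetric and nonnegative.

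Put $B'=B+\eps W$. The output latches have threshold $2B'$. The latch $y_1$ has threshold $\eps(\theta+a)$, and $y_n$ has threshold $\eps(W+\varsigma_n\theta+a)$ for $n\ge2$.

The combinations $p_n\pm q_n$ have frequencies $2\omega$ and $3\omega$. So the response of $q_n$ to a unit step in $y_n$ is $kK(t)$, where
\[
K(t)=\frac{1-\cos2\omega t}{8\omega^2}-\frac{1-\cos3\omega t}{18\omega^2},\qquad K\Big(\frac{2\pi}{3\omega}\Big)>0>K\Big(\frac\pi\omega\Big).
\]
This change of sign lets one latch trigger latches of both signs. If $|z_n^\pm|\le1$, their contribution to $q_n$ is at most $T^2$ in absolute value.

Given $\omega$, choose $k$ so large that each of $\pm kK$ exceeds $3B'+T^2+1$ on some subinterval of $(0,4/\omega)$. As long as all latches lie in $[-1,1]$, the forces on them are bounded by a constant $B''$ independent of $\iota$. We build the latches with this $B''$. By (L1) they then stay in $(-1,1)$ on all of $[0,T']$. The parameter $\iota$ is chosen last, and the constants in $O(\iota)$ may depend on all the others.

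Let $\tau_n$ be the firing time of $y_n$. Until some latch in cell $n$ fires, we have $p_n,q_n=O(\iota)$. The forces on $z_n^\pm$ are then at most $B'+O(\iota)<2B'$. By (L2), the latch $y_n$ fires first, and
\begin{equation}\label{eqbefore}
p_n,\ z_n^\pm=O(\iota)\quad\text{for }t\le\tau_n.
\end{equation}
By (L1), $y_n=\varsigma_n1_{t>\tau_n}+O(\iota)$ in $L^1$. Hence $|q_n(t)-\varsigma_nkK(t-\tau_n)|\le T^2+O(\iota)$ for $t\ge\tau_n$. By the choice of $k$ and (L3),
\begin{equation}\label{eqafter}
z_n^\pm=\pm1+O(\iota)\quad\text{for }t\ge\tau_n+4/\omega.
\end{equation}

Suppose $\tau_n<\infty$, and let $t_n<\tau_n$ be the time given by (L2). If $n\ge2$, then $t_n>\tau_{n-1}$. Otherwise, by \eqref{eqbefore}, the force at $t_n$ would be at most $\eps A\sqrt T+O(\iota)$ in size, which is below the threshold. Since $|z_{n-1}^\pm|\le1$, we also have $\varsigma_n(\ell(t_n)-\theta)\ge a/2$. So the cells fire in order, and $|\ell(t_n)-\ell(t_{n-1})|\ge a$. By \eqref{eqhol}, $t_n-t_{n-1}\ge a^2/A^2$. By the choice of $N_0$, the last cell never fires.

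Call $t\in[0,T']$ \emph{regular} if its distance from $T'$ and from every $\tau_n$ exceeds $4/\omega$. Let $t$ be regular, and let $n$ be the first cell that has not fired by time $t$. Put $\chi(t)=0$ if $n$ is odd and $\chi(t)=1$ if $n$ is even. By \eqref{eqbefore} and \eqref{eqafter},
\begin{equation}\label{eqrelay}
\sum_mz_m^{\varsigma_m}(t)=\chi(t)+O(\iota),\qquad\sum_mz_m^{-\varsigma_m}(t)=-\chi(t)+O(\iota).
\end{equation}
From time $t$ until $\tau_n$, the force on $y_n$, multiplied by $\varsigma_n$, exceeds the threshold by
\[
\eps\big(\varsigma_n(\ell-\theta)-a\big)+O(\iota).
\]
If $\varsigma_n(\ell(t)-\theta)\ge2a$, then \eqref{eqhol} and (L3) give $\tau_n\le t+2\sqrt\iota$, which contradicts regularity. Therefore
\begin{equation}\label{eqchi}
\chi(t)=1\text{ if }\ell(t)\ge\theta+2a,\qquad\chi(t)=0\text{ if }\ell(t)\le\theta-2a.
\end{equation}

\emph{Step 3. A sum of relays.}
Take one relay for each level $\theta=ia$, $1\le i\le A\sqrt T/a+1$. By \eqref{eqrelay}, a combination of the outputs with nonnegative weights equals
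\[
\sum_i\big(\vartheta(ia)-\vartheta((i-1)a)\big)\chi_i(t)+O(\iota)
\]
at times regular for all relays. By \eqref{eqchi}, $\chi_i(t)=1_{ia\le\ell(t)}$ for all but at most four $i$. So the sum differs from $\vartheta(\max(\ell(t),0))$ by at most five times the modulus of continuity of $\vartheta$ at scale $a$, taken on a fixed bounded interval. Reversing the signs of all latches gives relays that respond to $-\ell$. These produce $\vartheta(\min(\ell,0))$ in the same way.

First choose $a$ small. This fixes $N$ and the $\lambda_n$, independently of $\eps$ and $B$. The times that are not regular have measure at most $8(N+1)/\omega$, and the error at those times is at most $\sum\lambda_n+\sup|\vartheta(\ell)|$. So we next choose $\omega$ large. Then we choose $k$, then $\iota$, and finally the small masses.
\end{proof}

\section{The convolutional neural network}\label{sec-conv}
We show that a medium can radiate any source that depends causally and time-invariantly on the incident wave. We use the Stone-Weierstrass theorem in the following form. The closure of a unital algebra of continuous real functions on a compact space contains every continuous function that takes equal values at points which the algebra does not separate. This use of the theorem goes back to Boyd-Chua \cite{BC} and Hornik-Stinchcombe-White \cite{HSW}.

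\begin{prop}\label{propnet}
Assume that $d_D=d$ on $D\times D$. Let $\mcv$ be a compact set of incident waves that is invariant under delays. Let $\mcs:\mcv\to\mch^{s-1}(\Omega)$ be continuous, and assume that
\begin{enumerate}
\item $\mcs$ commutes with delays, and its values vanish for $x$ outside a fixed compact subset of $D$;
\item for $z\in(0,T]\times D$, the restriction of $\mcs v$ to $I^-(z)$ depends only on the restriction of $v$ to $I^-(z)\cap(\mbr\times D)$.
\end{enumerate}
Then for every $\delta>0$ there is an admissible $F$ supported in $D$ such that the solution of \eqref{eqfix} satisfies
\[
\|u-v-Q\mcs v\|_*\le5\delta,\qquad v\in\mcv.
\]
\end{prop}

\begin{proof}
By Proposition \ref{propcir}, it suffices to find a circuit with $\|\usc-Q\mcs v\|_*\le4\delta$.

\emph{Step 1. Emitters.}
Convolve $\mcs v$ with a smooth approximate identity supported in $\{\tau<t<2\tau,\ |x|<\tau^2\}$, and call the result $\psi_v$. As $\tau\to0$, we have $\psi_v\to\mcs v$ in $\mch^{s-1}(\Omega)$, uniformly on $\mcv$. Fix a small $\tau$. Then $v\mapsto\psi_v$ is continuous into $C^\infty((-\infty,T]\times D)$ and commutes with delays. The derivatives of $\psi_v$ at $z$ depend only on $v$ in $I^-(z)\cap(\mbr\times D)$.

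The wave $Q\psi_v$ is the integral, with respect to $c^{-2}dx$, of the waves of point sources at $x$ with strengths $\psi_v(\cdot,x)$. Off the diagonal, the Green function is smooth in both variables, with bounds polynomial in $\zeta$. So the Riemann sums converge in $\mch^s(E)$, for $E$ away from the sources. By \eqref{eqstar}, there are finitely many \emph{emitters} $x_j\in D$ and weights $\omega_j$ such that
\begin{equation}\label{eqemit}
\Big\|Q\mcs v-\sum_jG_j(\p_t)\p_t^{-2s}g_j^v\Big\|_*\le\delta,\qquad g_j^v=\omega_j\p_t^{2s}\psi_v(\cdot,x_j).
\end{equation}
By \eqref{eqport}, there is a constant $C_1$, depending only on the emitters, with
\begin{equation}\label{eqC1}
\Big\|\sum_jG_j(\p_t)\p_t^{-2s}g_j\Big\|_*\le C_1\|g\|_{L^2(0,T)}.
\end{equation}

\emph{Step 2. Sensors.}
Put $\xi^v=\p_t^{-2s}v$. In $D$ we have $c^2\lap\xi^v=-\p_t^{2-2s}v\in C_tL^2_x$. So $\xi^v$ is continuous there, and its point values are continuous in $v$. Consider the values $\xi^v(T-L,x)$, where $x\in D$ is not an emitter and $L>d(x,x_j)$. They determine $v$ in $I^-(T,x_j)\cap(\mbr\times D)$, and hence $g_j^v(T)$. Thus $g_j^v(T)$ is a uniform limit on $\mcv$ of polynomials in these values. We may omit the constant terms, since $g_j^0=0$. Moreover, $g_j^v(t)=g_j^{S_{T-t}v}(T)$.

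We obtain finitely many \emph{sensors} $x_k\in D$, distinct from the emitters, and a map $\Phi$ with
\begin{equation}\label{eqPhi}
\|g^v-\Phi(\xi^v)\|_{L^2(0,T)}\le\delta/C_1.
\end{equation}
From now on $\xi^v$ denotes the vector $(\xi^v(\cdot,x_k))_k$. Each $\Phi_j(\xi)(t)$ is a fixed function of finitely many samples $\xi_k(t-L)$ with $L>d(x_k,x_j)$. After cutting off the polynomials, we may assume that these functions are bounded and Lipschitz and vanish at $0$.

\emph{Step 3. The network.}
The sensors also receive the emitted wave. If the emitters are driven by $g$, the sensors record $\xi^v+\mck g$, where $\mck_{kj}=\p_t^{-4s}G_{kj}(\p_t)$. By Lemma \ref{lempoint}, $\mck$ is bounded from $\mch^0$ to $\mch^1$. By finite speed of propagation, the kernel of $\mck_{kj}$ is supported in $t\ge d(x_k,x_j)$.

For continuous $\xi$ vanishing for $t\le0$, let $\Psi(\xi)$ be the solution $g$ of
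\[
g=\Phi(\xi-\mck g).
\]
The delays in $\Phi$ are positive, so this equation is solved in finitely many time steps. The map $\Psi$ is bounded, is continuous for the supremum norm, and commutes with delays. By induction on the time steps and the triangle inequality, $\Psi_j(\xi)(t)$ depends only on the values $\xi_k(t-L)$ with $L>d(x_k,x_j)$.

Suppose that $g=\Psi(\xi^v+\mck g)+g'$. Then $g-g'=\Phi(\xi^v+\mck g')$, and so
\begin{equation}\label{eqloop}
\|g-\Phi(\xi^v)\|_{L^2(0,T)}\le C_2\|g'\|_{L^2(0,T)}.
\end{equation}
Put $A_0=1+\sup_\xi\|\Psi(\xi)\|_{L^2(0,T)}$, and fix $\delta_1>0$ with $3\delta_1<\min(1,\delta/(C_1C_2))$. Let $\mcx$ be a closed ball about $0$ in $\mch^1$ that contains $\xi^v+\mck g$ whenever $v\in\mcv$ and $\|g\|_{L^2}\le A_0$. It is invariant under delays and compact in the supremum norm.

Consider the exponentials of finite combinations, with nonnegative coefficients, of the values $\xi_k(T-L)$, $L>d(x_k,x_j)$. They span a unital algebra on $\mcx$ whose closure contains $\xi\mapsto\Psi_j(\xi)(T)$. We subtract the value at $\xi=0$ and use time-invariance. This gives a convolutional network with one hidden layer,
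\begin{equation}\label{eqcnn}
\mcn_j(\eta)=\sum_l\vartheta_{jl}(\ell_{jl}),\qquad\ell_{jl}=\sum_ew_{jle}\eta_e,\qquad w_{jle}\ge0,\quad\vartheta_{jl}(0)=0,
\end{equation}
with smooth $\vartheta_{jl}$, such that
\begin{equation}\label{eqcnn2}
\|\mcn(\eta^\xi)-\Psi(\xi)\|_{L^2(0,T)}\le\delta_1,\qquad\xi\in\mcx.
\end{equation}
Here $e=(k,j,L_e)$ runs over finitely many \emph{lines} with $L_e>d(x_k,x_j)$, and $\eta_e^\xi=\xi_k(\cdot-L_e)$. Only lines ending at $j$ occur in $\ell_{jl}$.

\emph{Step 4. The linear part of the circuit.}
Let $M$ be large. A \emph{buffer} is a chain of $s$ vertices at one location, with masses $M^s,M^{s-1},\dots,M$. The $i$-th and $(i+1)$-st vertices are joined by a spring of weight $M^{s-i}$. We use the following parts, all with $F_i=0$.
\begin{itemize}
\item At each emitter we place a buffer whose last vertex is a port. Its displacements are $Y_j^1,\dots,Y_j^s$.
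\item At each sensor we place a buffer whose first vertex is a port. We write its displacements as $M^{-s}X_k^1,\dots,M^{-s}X_k^s$.
\item For each line $e=(k,j,L_e)$ we place at $x_j$ a \emph{terminal} of mass $1/M$ and friction $1$, with displacement $M^{-s}\eta_e$. A string of impedance $1$ and length $L_e$ joins it to the last vertex of the buffer at $x_k$.
\end{itemize}
Suppose that a force $M^sg_j$ acts on the first vertex of the buffer at $x_j$, and a force $M^{-s}b_e$ on the terminal $e$. Then \eqref{eqcir} becomes, for $1\le i\le s$,
\begin{gather*}
\ddot Y_j^i=Y_j^{i-1}+M^{-1}Y_j^{i+1},\qquad \ddot X_k^i=X_k^{i-1}+M^{-1}X_k^{i+1},\\
(\zeta/M+1+\coth\zeta L_e)\,\hat\eta_e=\hat X_k^s/\sinh\zeta L_e+\hat b_e/\zeta.
\end{gather*}
Here $Y_j^0=g_j$, $Y_j^{s+1}=U_j$ and $X_k^0=U_k$, and
\[
\hat X_k^{s+1}=\sum_{e\text{ from }k}\zeta\,\frac{\hat\eta_e-\hat X_k^s\cosh\zeta L_e}{\sinh\zeta L_e}.
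\]
At a port $x_p$, the force is
\[
U_p=v(\cdot,x_p)+\sum_jG_{pj}(\p_t)Y_j^s+M^{-s}\sum_kG_{pk}(\p_t)X_k^1.
\]

We use the norms $|Y^i|_{i+1/2}$, $|U|_{s-3/2}$, $|X^i|_{s+3/2-i}$ and $|\eta|_1$. For $\sigma\ge1$, the functions $\coth\zeta L_e$ and $1/\sinh\zeta L_e$ are bounded, and the coefficient of $\hat\eta_e$ in its equation has real part at least $1$. Together with Lemma \ref{lempoint} and \eqref{eqport}, this shows that the system is an $O(M^{-1})$ perturbation, in these norms, of the uniformly bounded triangular system
\[
g\longmapsto Y\longmapsto U\longmapsto X\longmapsto\eta.
\]
A Neumann series, which converges uniformly for $\sigma\ge1$, gives
\[
|Y^i-\p_t^{-2i}g|_{i+1/2}+|X^s-\xi^v-\mck g|_{3/2}+M^{-1}|X^1|_{s+1/2}\le CM^{-1}(1+|g|_0+|b|_0).
\]
The multiplier taking $X_k^s$ to $\eta_e$ is uniformly bounded and tends to $e^{-\zeta L_e}$ locally uniformly as $M\to\infty$. So it converges in the operator norm from $|\cdot|_{3/2}$ to $|\cdot|_1$. The contribution of $b_e$ to $|\eta_e|_1$ is $O(|b|_0)$.

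We can therefore fix $M$ large, $\delta_2>0$ small, and a constant $A$ with the following property. Suppose that $T'\le T$ and
\begin{equation}\label{eqboot}
\|g\|_{L^2(0,T')}\le A_0,\qquad\|b\|_{L^2(0,T')}\le\delta_2.
\end{equation}
Replace $g$ and $b$ by $0$ after $T'$, and put $\xi=\xi^v+\mck g\in\mcx$. Then on $[0,T']$
\begin{equation}\label{eqlinear}
|Y_j^1|\le A,\qquad\|\dot\ell_{jl}\|_{L^2}\le A,\qquad\|\mcn(\eta)-\mcn(\eta^\xi)\|_{L^2}\le\delta_1.
\end{equation}
Moreover, if $T'=T$, then by \eqref{eqport}
\begin{equation}\label{eqsc}
\Big\|\usc-\sum_jG_j(\p_t)\p_t^{-2s}g_j\Big\|_*\le\delta.
\end{equation}

\emph{Step 5. Closing the loop.}
For each pair $(j,l)$, apply Lemma \ref{lemamp} to $\vartheta_{jl}$ and $A$, with accuracy $\delta_1$ divided by the number of pairs. Place the amplifier at $x_j$. Join each of its input vertices to each terminal $e$ at $x_j$ by a spring of weight $\eps M^sw_{jle}$. Join its output vertex $z_n$ to the first vertex of the buffer at $x_j$ by a spring of weight $M^s\lambda_n$.

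Each input vertex then feels the force $\eps\ell_{jl}$, and $z_n$ feels the force $M^s\lambda_nY_j^1$. In the notation of Step 4, $g_j$ is the sum of the outputs $\sum\lambda_nz_n$ of the amplifiers at $x_j$. The force $b_e$ is $\eps M^{2s}$ times a fixed combination of the input displacements. The numbers $N$ and $\lambda_n$ do not depend on $\eps$ and $B$. So we can take $B>M^sA\max\lambda_n$, and $\eps$ so small that $|y_n|\le2$ implies $\|b\|_{L^2}<\delta_2$. This completes the circuit.

Let $v\in\mcv$, and let $T'\le T$ be the largest time for which the solution of the circuit satisfies \eqref{eqboot}. By \eqref{eqlinear}, Lemma \ref{lemamp} applies on $[0,T']$. Together with \eqref{eqcnn2} and \eqref{eqlinear}, it gives
\[
\|b\|_{L^2(0,T')}<\delta_2,\qquad\|g-\Psi(\xi^v+\mck g)\|_{L^2(0,T')}\le3\delta_1<1.
\]
Hence both inequalities in \eqref{eqboot} are strict, and $T'=T$. Now \eqref{eqloop} and \eqref{eqPhi} give $\|g-g^v\|_{L^2}\le2\delta/C_1$. By \eqref{eqemit}, \eqref{eqC1} and \eqref{eqsc}, we obtain $\|\usc-Q\mcs v\|_*\le4\delta$.
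\end{proof}

\section{The approximation theorem}\label{sec-app}
\begin{theorem}\label{thmmain}
Let $\Omega,c,T,s$ and $\mcb$ be as in Section \ref{sec-inv}, and let $\mcg:\mcb\to\mch^{s-1}(\p\Omega)$ be continuous. The following are equivalent.
\begin{enumerate}
\item $\mcg$ is time-invariant and causal.
\item For every compact set $\mcf\subset\mcb$ and every $\delta>0$, there is an admissible function $F(x,u)$ such that
\[
\|\La_{c,F}f-\mcg f\|_{\mch^{s-1}(\p\Omega)}<\delta\qquad\text{for all }f\in\mcf.
\]
\end{enumerate}
When they hold, $F$ can be chosen to vanish for $x$ near $\p\Omega$.
\end{theorem}

We give three remarks before the proof. First, by Proposition \ref{propite}, we may replace $\La_{c,F}f$ in (2) by $\p_\nu u^{(n)}$ for a large $n$. So the networks of finite depth defined by the iteration, as in \cite[Section 5]{UW}, are universal. They remain so with a fixed linear layer and a single time-independent activation.

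Second, for $s=1$ we may also require $F(x,u)=0$ for small $|u|$. In particular, the normalization $F_u(x,0)=0$ of \cite{UW} can be imposed. To see this, multiply $F$ by $1-\chi(u/\iota)$, where $\chi\in C_c^\infty(\mbr)$ equals $1$ near $0$. The new solution solves the old equation with an extra source of size $O(\iota)$ in $L^\infty$. So its Neumann data change by $O(\iota)$ in $L^2$.

Third, the nonlinearity is needed even for linear $\mcg$. If $F=q(x)u$, Green's formula shows that
\[
\int_0^T\!\!\int_{\p\Omega}(\La_{c,F}f)(t)\,f'(T-t)\,dS\,dt
\]
is symmetric in $f$ and $f'$, and this passes to limits. Let $\chi_1,\chi_2$ be nonzero smooth functions on $\p\Omega$ with disjoint supports, contained in a set of $d$-diameter less than $\tau<T$. The one-way map $f\mapsto\chi_2\int_{\p\Omega}\chi_1f(\cdot-\tau)\,dS$ is causal and time-invariant, but it is not symmetric. The media must also be able to release energy, since $\int_0^uF(x,u')\,du'\ge0$ would force $\iint\p_tf\,\La_{c,F}f\ge0$.

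\begin{proof}[Proof of Theorem \ref{thmmain}]
Both properties in (1) hold for $\La_{c,F}$. Each is a closed condition involving two inputs at a time. Hence (2) implies (1).

Assume (1). We may enlarge $\mcf$ so that it is invariant under delays. We apply Proposition \ref{propnet} with $D=\Omega$ and $\mcv=\{v_f:f\in\mcf\}$. Since $\|\cdot\|_*$ controls the Neumann data, it suffices to find a map $\mcs$ as in that proposition for which $\p_\nu Q\mcs v_f$ approximates $(\mcg-\La_{c,0})f$ uniformly on $\mcf$.

The map $\mcg-\La_{c,0}$ is continuous, causal and time-invariant. Smooth its values by a convolution in time with kernel supported in $(\tau,2\tau)$, and by an approximate identity on $\p\Omega$ with smooth kernel supported where $d<\tau/2$. Call the result $a_f$. As $\tau\to0$, we have $a_f\to(\mcg-\La_{c,0})f$ in $\mch^{s-1}(\p\Omega)$, uniformly on $\mcf$. Fix a small $\tau$.

Let $(\rho,x')$ be Euclidean boundary normal coordinates, with $\rho$ the distance to $\p\Omega$. Put
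\[
w_f=\chi(\rho)\sum_{m=1}^s\rho^m(D_ma_f)(t,x'),\qquad D_1=-1.
\]
Here $\chi=1$ near $0$, and $\chi$ is supported in a collar in which $d(x,x')<\tau/2$. The boundary is noncharacteristic. So differential operators $D_2,\dots,D_s$ in $(t,x')$, with coefficients independent of $t$, can be chosen recursively to give $Pw_f=O(\rho^{s-1})$. We have $w_f=QPw_f$ and $\p_\nu w_f=a_f$. Define
\[
\mcs v_f=(1-\chi(\rho/\eps))Pw_f.
\]
The derivatives of $\chi(\rho/\eps)Pw_f$ of order at most $s-1$ are uniformly bounded and are supported in a collar of width $O(\eps)$. By \eqref{eqllt}, $\p_\nu Q\mcs v_f\to a_f$ uniformly on $\mcf$ as $\eps\to0$.

The map $\mcs$ is continuous and commutes with delays, and its values vanish near $\p\Omega$. The value $\mcs v_f(z)$ depends only on $(\mcg-\La_{c,0})f$ in $I^-(z)$. By causality it depends only on $f$ in $I^-(z)$, which is the trace of $v_f|_{I^-(z)}$. So Proposition \ref{propnet} applies.
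\end{proof}

We close with the consequences for reconstruction. Let $(c',F')$ be the true medium, with $F'$ admissible, and let $d'$ be its travel-time distance. Take as training set a closed ball $\mcf$ about $0$ in $\mch^{s+1}(\p\Omega)$, of any positive radius. It is compact in $\mch^s(\p\Omega)$. Define the cost function
\[
\mathcal J(c,F)=\sup_{f\in\mcf}\|\La_{c,F}f-\La_{c',F'}f\|_{\mch^{s-1}(\p\Omega)}.
\]

\begin{cor}\label{corspeed}
The infimum of $\mathcal J(c,F)$ over admissible $F$ is zero if and only if
\[
\min(d,T)\le\min(d',T)\qquad\text{on }\p\Omega\times\p\Omega.
\]
In particular, it is zero for every $c\ge c'$.
\end{cor}
\begin{proof}
Suppose that the inequality holds. Then, within $(0,T]\times\p\Omega$, the past of a point for $c'$ is contained in its past for $c$. So $\La_{c',F'}$ is causal for $c$, and Theorem \ref{thmmain} applies.

Conversely, suppose that the infimum is zero and that $d'(x_1,x_2)<\tau<\min(d(x_1,x_2),T)$ for some $x_1,x_2\in\p\Omega$. Choose open neighborhoods $\Gamma_i\subset\p\Omega$ of $x_i$ with $d(\Gamma_1,\Gamma_2)>\tau$. Put $O_i=\{x\in\Omega:d'(x,\Gamma_i)<\tau/2\}$. These two open sets intersect.

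Let $f\in C_c^\infty((0,\tau/2)\times\Gamma_1)$. Every $\La_{c,F}(\eps f)$ vanishes on $(0,\tau)\times\Gamma_2$. Hence so does $\La_{c',F'}(\eps f)$ for small $\eps$. Divide by $\eps$ and let $\eps\to0$. The solution $v$ of
\[
(\p_t^2+c'^2\lap+F'_u(x,0))v=0
\]
with boundary value $f$ then has zero Cauchy data on $(0,\tau)\times\Gamma_2$.

We use two consequences of Tataru's unique continuation theorem \cite{Tat}, see \cite[Chapter 3]{KKL}. Zero Cauchy data on $(0,\tau)\times\Gamma_2$ imply $v(\tau/2,\cdot)=0$ in $O_2$. On the other hand, as $f$ varies, the functions $v(\tau/2,\cdot)$ are dense in $L^2(O_1)$. This contradicts $O_1\cap O_2\ne\emptyset$.
\end{proof}

The same effect occurs in the source problem, in the $H^{s+1}(V)$ norm used in \cite{UW}.

\begin{cor}\label{corsource}
Let $D\subset\mbr^3$ be bounded, open and connected, with $\overline V\cap(\mbr\times\overline D)=\emptyset$. Assume that $d_D$ agrees on $D\times D$ with the travel-time distance of $c$ in $\mbr^3$. Let $c'\le c$, with $c'=c$ outside a compact subset of $D$, and let $F'$ be admissible and supported in $D$. Then, for every compact set $\mcf\subset H^s_{\rm comp}(V)$ and every $\delta>0$, there is an admissible $F$ supported in $D$ such that
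\[
\|L_{c,F}f-L_{c',F'}f\|_{H^{s+1}(V)}<\delta,\qquad f\in\mcf.
\]
\end{cor}
\begin{proof}
Let $\Omega$ be a large ball, and let $\mcv\subset\mch^{s+1}(\Omega)$ be the set of all delays of the waves $Qf$, $f\in\mcf$. Choose $\kappa\in C_c^\infty(D)$ equal to $1$ near a compact set outside which $c'=c$ and $F'=0$. For $v\in\mcv$, solve
\[
(\p_t^2+c'^2\lap)\tilde u+F'(x,\tilde u)=[P,\kappa]v
\]
with zero Dirichlet data. Put $w=\tilde u-\kappa v$ and $\mcs v=-[P,\kappa]w$. For $v=Qf$, the solution in the true medium is $v+w$. Also $(1-\kappa)w=Q\mcs v$, so $L_{c',F'}f=(v+Q\mcs v)|_V$.

The map $\mcs:\mcv\to\mch^s(\Omega)$ is continuous and commutes with delays. It satisfies condition (2) of Proposition \ref{propnet} because $c'\le c$. We apply that proposition with $s+1$ in place of $s$.
\end{proof}

For example, a slow inclusion inside a ball can be imitated, to any accuracy on a compact set of sources, by a medium with constant wave speed. This is consistent with the uniqueness theorems, which assume exact equality of the data. A small value of the cost function, however, does not imply that the fitted wave speed is close to the true one. A reconstruction guarantee based on these cost functions must place an a priori restriction on $F$.

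\begin{thebibliography}{99}
\bibitem{AGHH} S. Albeverio, F. Gesztesy, R. H{\o}egh-Krohn, H. Holden. \emph{Solvable models in quantum mechanics.} 2nd ed., AMS Chelsea, 2005.
\bibitem{BV} M. Belishev, A. Vakulenko. \emph{On characterization of inverse data in the boundary control method.} Rend. Istit. Mat. Univ. Trieste 48 (2016).
\bibitem{BC} S. Boyd, L. Chua. \emph{Fading memory and the problem of approximating nonlinear operators with Volterra series.} IEEE Trans. Circuits Syst. 32 (1985).
\bibitem{CS1} M. Camar-Eddine, P. Seppecher. \emph{Closure of the set of diffusion functionals with respect to the Mosco-convergence.} Math. Models Methods Appl. Sci. 12 (2002).
\bibitem{CS2} M. Camar-Eddine, P. Seppecher. \emph{Determination of the closure of the set of elasticity functionals.} Arch. Ration. Mech. Anal. 170 (2003).
\bibitem{CLZ} X. Chen, S. Lu, R. Zhang. \emph{Unique inversion of smooth nonlinearity in semilinear wave equations on Lorentzian manifolds.} arXiv:2607.17501.
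\bibitem{EP} P. Exner, O. Post. \emph{Convergence of spectra of graph-like thin manifolds.} J. Geom. Phys. 54 (2005).
\bibitem{FLO} A. Feizmohammadi, M. Lassas, L. Oksanen. \emph{Inverse problems for non-linear hyperbolic equations with disjoint sources and receivers.} Forum Math. Pi 9 (2021).
\bibitem{GMO} F. Guevara Vasquez, G. Milton, D. Onofrei. \emph{Complete characterization and synthesis of the response function of elastodynamic networks.} J. Elasticity 102 (2011).
\bibitem{HSW} K. Hornik, M. Stinchcombe, H. White. \emph{Multilayer feedforward networks are universal approximators.} Neural Networks 2 (1989).
\bibitem{HWMF} T. Hughes, I. Williamson, M. Minkov, S. Fan. \emph{Wave physics as an analog recurrent neural network.} Sci. Adv. 5 (2019).
\bibitem{KKL} A. Katchalov, Y. Kurylev, M. Lassas. \emph{Inverse boundary spectral problems.} Chapman \& Hall/CRC, 2001.
\bibitem{KZ} P. Kuchment, H. Zeng. \emph{Convergence of spectra of mesoscopic systems collapsing onto a graph.} J. Math. Anal. Appl. 258 (2001).
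\bibitem{KLU} Y. Kurylev, M. Lassas, G. Uhlmann. \emph{Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations.} Invent. Math. 212 (2018).
\bibitem{LLT} I. Lasiecka, J.-L. Lions, R. Triggiani. \emph{Non homogeneous boundary value problems for second order hyperbolic operators.} J. Math. Pures Appl. 65 (1986).
\bibitem{LUW} M. Lassas, G. Uhlmann, Y. Wang. \emph{Inverse problems for semilinear wave equations on Lorentzian manifolds.} Comm. Math. Phys. 360 (2018).
\bibitem{NP} D. Noja, A. Posilicano. \emph{Wave equations with concentrated nonlinearities.} J. Phys. A 38 (2005).
\bibitem{Ra} J. Raney, N. Nadkarni, C. Daraio, D. Kochmann, J. Lewis, K. Bertoldi. \emph{Stable propagation of mechanical signals in soft media using stored elastic energy.} Proc. Natl. Acad. Sci. USA 113 (2016).
\bibitem{SNML} B. Savinson, D. Norris, S. Mishra, S. Lanthaler. \emph{Universality of physical neural networks with multivariate nonlinearity.} arXiv:2509.05420.
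\bibitem{Tao} T. Tao. \emph{On the universality of potential well dynamics.} Dyn. Partial Differ. Equ. 14 (2017).
\bibitem{Tat} D. Tataru. \emph{Unique continuation for solutions to PDE's; between H\"ormander's theorem and Holmgren's theorem.} Comm. Partial Differential Equations 20 (1995).
\bibitem{Tay} M. Taylor. \emph{Partial differential equations III: Nonlinear equations.} 2nd ed., Springer, 2011.
\bibitem{UW} G. Uhlmann, Y. Wang. \emph{Convolutional neural networks in phase space and inverse problems.} arXiv:1811.04022.
\bibitem{Vi} A. Visintin. \emph{Differential models of hysteresis.} Springer, 1994.
\bibitem{Wr} L. Wright, T. Onodera, M. Stein, T. Wang, D. Schachter, Z. Hu, P. McMahon. \emph{Deep physical neural networks trained with backpropagation.} Nature 601 (2022).
\end{thebibliography}

\end{document}
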